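# The Price of Model Shift: A $B^{-3/2}$ Lower Bound for One-Shot Tensor Transfer with Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

D-LoRT (Wang et al., 2025) estimates a $d_1\times d_2\times d_3$ regression tensor of tubal rank $r$ from one message per source. When the source shifts average to zero, its error bound vanishes as the source samples grow. We show that this guarantee cannot survive compression much below $p=rd_1d_3$ bits per source. Suppose that $K$ sources send $B$ bits each, their shifts have tubal nuclear norm at most $h$, and the target has $N_T$ samples. Up to logarithmic factors, every one-shot protocol has worst-case squared error at least $\min\{\mathsf R,\,p/N_T\}$, where
$$\mathsf R=\frac{r d_1h^2}{KB\min\{r,\sqrt B\}}.$$
This holds when $B$ is at least logarithmic and polylogarithmically below $p$, and the target norm may be as large as $p^{3/2}h$. An explicit protocol attains $\mathsf R$ up to logarithms if $B$ and $KB/p$ are at least polylogarithmic, the sources have enough samples, and either $d_3$ is bounded or the shifts are spread evenly over the slices. The lower bound rests on a Fisher information inequality: on average over a diffuse signal, noise of rank about $\sqrt B$ hides the signal from any $B$-bit encoder almost as well as Gaussian noise does.

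## 1. Introduction

Transfer learning lets a data-poor tensor regression task borrow from related sources. When the sources cannot pool their data, they must summarize it. In D-LoRT (Wang et al., 2025), each source sends a fitted tensor, which has $D=d_1d_2d_3$ entries. Their Theorem 4.4 bounds the squared error by a multiple of
$$\frac{rd_1d_3}{N}+\bar h\sqrt{\frac{d_1}{N_S}}+\delta_\star^2. \tag{1}$$
Here $N_S$ is the sample size of a source, $N$ is the total sample size, $\bar h$ is the average size of the shifts, and $\delta_\star$ is the size of their average. For aligned sources ($\delta_\star=0$), the bound tends to zero with growing $N_S$, because the shifts cancel.

Short messages obstruct this cancellation. Different sources must describe different parts of the tensor, and no source knows which part of its own model is the shift. This raises the question:

*How much does model shift cost when each source sends only $B$ bits?*

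Existing techniques leave a polynomial gap. Gaussian shifts and the method of Barnes et al. (2020) give a lower bound of order $d_1h^2/(KB)$. Euclidean compression schemes (Mayekar et al., 2021) have error of order $Dh^2/(KB)$, up to logarithms. Both scale as $1/B$. Our contributions are as follows.

- **A lower bound with exponent $3/2$.** Theorem 4.1 proves the bound stated in the abstract for arbitrary nonlinear, randomized encoders. It holds even if every source knows its own parameter exactly. For $B<r^2$, it exceeds the Gaussian bound by $r/\sqrt B$, up to logarithms.
- **A matching protocol.** A multilevel linear sketch attains $\mathsf R$ up to logarithms, under the conditions listed in the abstract (Theorem 4.2 and Corollary 4.3).
- **Two ways around the bound.** For sources that know their parameters, about $p$ bits make the shift negligible. If $B\le r$, $K\ge p$ and the shifts are evenly spread, one broadcast from the target improves $B^{-3/2}$ to $B^{-2}$, up to logarithms (Proposition 4.4).

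Sections 2 and 3 set up the problem, Section 4 states the results, and Section 5 discusses their limits. Related work and all proofs are in the Appendix.

## 2. Notations and Preliminaries

**Notations.** We assume $r\le d_2\le d_1$ and put $d=d_1$, $D=d_1d_2d_3$ and $p=rdd_3$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $[X]_\rho$ for a best rank-$\rho$ approximation of $X$, and $X^+$ for its pseudoinverse. A *sign matrix* has independent uniform $\pm1$ entries. The positive constants $c,C$ may change between lines.

**The t-SVD Framework.** Fix an orthogonal transform along the third mode, and let $W_1,\dots,W_{d_3}$ be the transformed frontal slices of a tensor $\mathcal W$. Its tubal rank is $\max_j\operatorname{rank}W_j$, and its tubal nuclear norm is $\|\mathcal W\|_\star=\sum_j\|W_j\|_*$. The transform preserves Frobenius norms and isotropic Gaussian designs, so we work with transformed slices throughout.

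## 3. Problem Formulation

**Target and Source Tasks.** Task $k\in\{0,\dots,K\}$ observes independent samples
$$y=\langle\mathcal X,\mathcal W^{(k)}\rangle+\epsilon.$$
The target ($k=0$) has $N_T$ samples, with standard Gaussian design entries and noise. Each source has $N_S$ samples, with i.i.d. centered Gaussian design entries of variance bounded above and below by constants, and Gaussian noise of variance at most one. Sources are *exact* if source $k$ is given $\mathcal W^{(k)}$ itself. An exact source can simulate any number of samples.

**Definition 3.1** (Aligned classes). Fix $\Gamma\ge h>0$. The class $\mathbb A(h)$ consists of the tuples in which $\mathcal W^{(0)}$ has tubal rank at most $r$ and
$$\|\mathcal W^{(0)}\|_F\le\Gamma,\qquad \|\mathcal W^{(k)}-\mathcal W^{(0)}\|_\star\le h,\qquad \sum_{k=1}^K(\mathcal W^{(k)}-\mathcal W^{(0)})=0.$$
The *evenly spread* subclass $\mathbb A^{\rm ev}(h)$ also requires $\|W_j^{(k)}-W_j^{(0)}\|_*\le h/d_3$ for all $j,k$.

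Both classes lie in the parameter space of Wang et al. (2025), with $h_k=h$ and $\delta_\star=0$.

**Definition 3.2** (One-shot protocol). Each source sends a $B$-bit message that depends only on its own data and on public and private randomness. The target computes $\hat{\mathcal W}$ from the messages, the public randomness and its own sample.

Put $L=\log(3KD\Gamma/h)$. We write $a\lesssim_L b$ for $a\le CL^Cb$.

**Problem Objective.**

- **Q1:** *What error must every one-shot protocol incur?*
- **Q2:** *Can that error be attained, and what extra communication avoids it?*

## 4. Communication Limits under Model Shift

### 4.1. A Lower Bound for All One-Shot Protocols

**Theorem 4.1** (Lower bound). *Suppose $\Gamma\ge p^{3/2}h$ and $L\le B\le cp/L^2$. For all $K\ge1$ and $N_T\ge0$, every one-shot protocol, even with exact sources, satisfies*
$$\sup_{\mathbb A^{\rm ev}(h)}\mathbb E\|\hat{\mathcal W}-\mathcal W^{(0)}\|_F^2\ \ge\ c\min\Big\{\frac{\mathsf R}{L^3},\ \frac p{N_T}\Big\}.$$

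This answers **Q1** and rules out (1) for short messages. The parameter space of Wang et al. has no norm constraint, so the theorem applies to it with $L\asymp\log(3KD)$.

The theorem also rules out their refined rate $p/N+\bar h\sqrt{d_1/N_T}$, even when the total number of bits far exceeds $p$. Take $d_3=1$, $h=1$, $N_T=p$, $B=\sqrt r$ and $KB=pr^{1/8}$, with $r$ a fixed power of $d_1$. Their rate tends to $r^{-1/2}$ as $N_S$ grows, whereas $\mathsf R=r^{-3/8}$.

### 4.2. A Matching Multilevel Protocol

Let $b$ be a power of four of order $B/(CL^5)$. Let $m$ be the largest power of two not exceeding $\min\{r,\sqrt b\}$. The *levels* are $\rho=1,2,4,\dots,m$. For a matrix $E$, set $E_{1/2}=0$, $E_m=E$, and
$$E_\rho=E\Omega_\rho(\Psi_\rho^\top E\Omega_\rho)^+\Psi_\rho^\top E\qquad(1\le\rho<m). \tag{2}$$
Here $\Omega_\rho,\Psi_\rho$ are public sign matrices with $O(\rho+L)$ columns, as in Lemma C.1. The increments $E_\rho-E_{\rho/2}$ sum to $E$.

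A *probe of width $m$* consists of a uniform slice index $J$ and two independent sign matrices $\Phi,\Phi'$ with $m$ columns each. It estimates each member $X_j$ of a list of slices, without bias, by
$$d_3\,\mathbf 1\{J=j\}\;m^{-2}\,\Phi(\Phi^\top X_j\Phi')\Phi'^\top. \tag{3}$$

**Algorithm Overview.** There are $CL$ stages with independent public randomness. The sources send the data for all stages at once. The target starts from $\hat{\mathcal W}=0$.

- **S1** *Local sketching.* Source $k$ rounds the entries of its local estimate $\tilde{\mathcal W}^{(k)}$ to multiples of $h/(KD)^2$. At level $\rho$ it uses $b/(m\rho)$ independent probes. For each probe, with $W=\tilde W^{(k)}_J$, it sends $\Phi^\top W\Omega_{\rho'}$, $\Psi_{\rho'}^\top W\Omega_{\rho'}$ and $\Psi_{\rho'}^\top W\Phi'$ for $\rho'\in\{\rho/2,\rho\}\cap[1,m)$. If $\rho=m$, it also sends $\Phi^\top W\Phi'$.
- **S2** *Residual estimation.* The target subtracts the same sketches of $\hat{\mathcal W}$. It can then evaluate (3) for the increments of the slices of $\tilde{\mathcal W}^{(k)}-\hat{\mathcal W}$. It averages over probes and sources, and sums over levels.
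- **S3** *Low-rank update.* The target adds the result to $\hat{\mathcal W}$, truncates each slice to rank $r$, and projects onto the Frobenius ball of radius $\Gamma$.

**Theorem 4.2** (Upper bound). *Suppose $CL^C\le B\le p$ and $KB\ge CL^Cp$. Fix parameters in $\mathbb A^{\rm ev}(h)$ and local estimates of Frobenius norm at most $2\Gamma$. Put*
$$\varepsilon^2=\sum_j\max_k\|\tilde W_j^{(k)}-W_j^{(k)}\|_F^2,\qquad \bar\varepsilon=\Big\|\frac1K\sum_k\tilde{\mathcal W}^{(k)}-\mathcal W^{(0)}\Big\|_F.$$
*The protocol uses at most $B$ bits per source and satisfies*
$$\mathbb E\|\hat{\mathcal W}-\mathcal W^{(0)}\|_F^2\lesssim_L \mathsf R+\frac p{KB}\varepsilon^2+\bar\varepsilon^2.$$

**Corollary 4.3** (Minimax rate). *Assume the conditions on $\Gamma,B,K$ in both theorems, and $N_T\le p/\mathsf R$. Suppose that the sources are exact, or that $N_S\ge\max\{2D+2,\ Krd_3D/h^2\}$. Up to factors $CL^C$, the one-shot minimax risk equals $\mathsf R$ on $\mathbb A^{\rm ev}(h)$ and lies between $\mathsf R$ and $d_3^2\mathsf R$ on $\mathbb A(h)$.*

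### 4.3. Longer Messages and Feedback

**Proposition 4.4.** *Let the sources be exact.*

*(a) For every fixed $a>0$, a one-shot protocol with $O_a(pL^2)$ bits per source has risk at most $h^2(KD)^{-a}$ on $\mathbb A(h)$.*

*(b) Suppose $CL^C\le B\le r$ and $K\ge p$. Allow the target to broadcast an estimate between two rounds of source messages. With $B$ bits per source in total, the risk on $\mathbb A^{\rm ev}(h)$ can be made $\lesssim_L rd_1h^2/(KB^2)$.*

These results answer **Q2**. For exact sources in the setting of Corollary 4.3, the one-shot error decays as $B^{-3/2}$ up to $r^2$ bits, and then as $B^{-1}$. It collapses near $p$ bits. Part (b) shows that the sources' ignorance of the common center can cost a factor $\sqrt B$, up to logarithms.

## 5. Conclusion and Extensions

Even perfectly aligned model shifts limit one-shot transfer with short messages, and more source data cannot remove the limit.

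**Limitations and Extensions.**

- *Uneven shifts.* On $\mathbb A(h)$ our bounds differ by $d_3^2$. They are sharp up to logarithms for bounded tube length, such as the $d_3=3$ used in the experiments of Wang et al.
- *Sampling noise.* The lower bound holds for all $N_S$, but we match it only for well-trained sources.
- *Slack.* We have not optimized the logarithms or the radius $p^{3/2}h$.

---

# Appendix

## A. Related Work

**Transfer Learning.** LoRT extends TransFusion (He et al., 2024), where the alignment condition appears for sparse vectors. Li et al. (2022), Chakraborty and Maity (2026), and Lim and Kolar (2026) prove minimax bounds in terms of sample sizes and shift radii. Chen et al. (2026) treat federated tensor regression with sparse deviations. The obstruction studied here persists with unlimited source samples.

**Communication Constraints.** The closest lower-bound method is that of Barnes et al. (2020), who bound the Fisher information of a quantized sample using tail conditions on its score. Lemma B.3(b) is their Gaussian case. Low-rank noise has no density, so their conditions do not apply to it.

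The closest estimation problems are those of Davies et al. (2021) and Mayekar et al. (2021). They study distributed averaging under Euclidean distance bounds, with a reference point unknown to the encoders. Kacham and Woodruff (2023) bound what linear measurements reveal about a low-rank signal in Gaussian noise. Here the noise has low rank and the encoder is arbitrary. We know of no earlier form of the exponent $3/2$ or of Lemma B.3(a).

**Borrowed Tools.** The lower bound uses entropy submodularity for sums (Kaimanovich and Vershik, 1983) and Efroimovich's entropic form of the van Trees argument. Lemma B.2 is an integrated variant of Glaeser's inequality. Rank-one walks over finite fields have been studied by different methods (Ellis et al., 2023).

The protocol combines the approximation (2) of Clarkson and Woodruff (2009), the range-finder argument of Halko et al. (2011), and multilevel Monte Carlo (Giles, 2008). Sampling singular pairs, used in Proposition 4.4(b), appears in ATOMO (H. Wang et al., 2018).

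## B. Theoretical Analysis of the Lower Bound

### B.1. Supporting Lemmas

Identify $\mathbb R^p$ with the tensors whose slices vanish outside their first $r$ columns. All of them have tubal rank at most $r$. Let $\mathbb T=\mathbb R^p/\Lambda\mathbb Z^p$, where $\Lambda\ge1$. Integrals, $L^q$ norms and entropies on $\mathbb T$ refer to the uniform probability measure.

For $u\in(\mathbb R^d)^{d_3}$ and $v\in(\mathbb R^r)^{d_3}$, write $u\otimes v=(u_jv_j^\top)_j$. Let $\mu$ be its law for independent standard Gaussian $u,v$. Let $\mu^n$ be the $n$-fold convolution of $\mu$, and let $\gamma_s=\mathcal N(0,s^2I_p)$. For smooth $g$, define
$$S(g)=\mathbb E\|\partial_\theta^2g\|_1,\qquad\theta\text{ uniform on }\{\pm1\}^p.$$
This seminorm does not increase under convolution with a probability measure.

**Lemma B.1** (Smoothing by rank-one steps). *Let $\ell\ge1$ and let $t\ge C_0\sqrt\ell$ be an integer, where $C_0$ is a large universal constant. For every bounded measurable $f$, we can write $\mu^{2t}*f=g+f'$ with $g$ smooth and*
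$$S(g)\le6t\|f\|_1,\qquad\|f'\|_1\le\tfrac12\|f\|_1+2e^{-\ell}\|f\|_\infty,\qquad\|f'\|_\infty\le2\|f\|_\infty.$$

**Lemma B.2** (From curvature to information). *Let $F=\gamma_{1/\sqrt p}*f$, where $f\ge0$ is bounded and $\int f>0$. Then*
$$\int\frac{\|\nabla F\|^2}F\le\int F+C\log(2p\Lambda)\,S(F).$$

An *encoder* is a family of measurable functions $f_m:\mathbb T\to[0,1]$, indexed by $2^B$ messages, with $\sum_mf_m=1$. For a symmetric noise law $\nu$, the message probabilities are $F_m=\nu*f_m$. The average trace of their Fisher information is
$$J(\nu)=\sum_{m:F_m\not\equiv0}\int\frac{\|\nabla F_m\|^2}{F_m}.$$

**Lemma B.3** (Information in $B$ bits). *Every encoder satisfies the following bounds.*

*(a) For an integer $\kappa\ge2\log_2p$ and $t=\lceil C_0\sqrt{B+2\kappa+1}\rceil$,*
$$J(\gamma_{1/\sqrt p}*\mu^{2t\kappa})\le Ct\log(2p\Lambda).$$

*(b) $J(\gamma_1)\le2B$.*

We also use two standard Gaussian inequalities. Let $\omega$ be standard Gaussian, let $\varphi\ge0$, and put $\operatorname{Ent}\varphi=\mathbb E[\varphi\log\varphi]-\mathbb E\varphi\log\mathbb E\varphi$. Then
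$$\frac{\|\mathbb E[\omega\varphi(\omega)]\|^2}{2\,\mathbb E\varphi}\le\operatorname{Ent}\varphi\le\frac12\,\mathbb E\frac{\|\nabla\varphi\|^2}{\varphi}. \tag{B.1}$$
The first follows from the variational formula for entropy with linear test functions. The second, for smooth $\varphi$, is the Gaussian logarithmic Sobolev inequality.

### B.2. Proof of Theorem 4.1

We bound a Bayes risk, so we may fix the public randomness.

**Step 1: The shifts.** Draw $\Delta_1,\dots,\Delta_K$ independently from a law $\nu$. We run the argument twice, once for each law in Lemma B.3. In case (a), take $\kappa=\lceil3L\rceil$ and $n=2t\kappa$, so that $t\asymp\sqrt B$. Define:

| Case | $\nu$ | $\Theta$ | $J_0$ | $V$ |
|---|---|---|---|---|
| (a) | $\gamma_{1/\sqrt p}*\mu^n$ | $Cn\sqrt{rd}$ | $CtL$ | $n+1$ |
| (b) | $\gamma_1$ | $Cr\sqrt{dL}$ | $2B$ | $1$ |

Set $\Lambda=4p\Theta$. Then $J(\nu)\le J_0$, and each entry of $\Delta_k$ has variance at most $V$. Moreover,
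$$J_0V\le CBL^2\le p/200. \tag{B.2}$$

Let $\mathcal G$ be the event that every slice of every $\Delta_k$ has nuclear norm at most $\Theta$. For vectors $u_i,v_i$ and a $d\times r$ matrix $G$,
$$\Big\|\sum_{i\le n}u_iv_i^\top\Big\|_*\le\Big(\sum_i\|u_i\|^2\sum_i\|v_i\|^2\Big)^{1/2},\qquad\|G\|_*\le\sqrt r\|G\|_F.$$
Since $n,p\ge L$, chi-square tail bounds give $\mathbb P(\mathcal G^c)\le e^{-C'L}$ for any prescribed $C'$. The constant in $\Theta$ need only grow linearly with $C'$.

**Step 2: The center.** Independently, draw $w\in\mathbb R^p$ with i.i.d. coordinates. Their density is supported on $[-\Lambda/2+\Theta,\Lambda/2-\Theta]$. It is constant except for a $\sin^2$ ramp of width $\Theta$ at each end, so its height is $1/(\Lambda-3\Theta)$. The density of $w$ is therefore at most
$$\Big(1-\frac3{4p}\Big)^{-p}\Lambda^{-p}\le4\Lambda^{-p}.$$
The trace of its Fisher information is $p\pi^2/(\Theta(\Lambda-3\Theta))\le10$.

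Write $\bar\Delta=K^{-1}\sum_k\Delta_k$, and set
$$\eta^2=\min\Big\{\frac{h^2}{4d_3^2\Theta^2},\frac{KJ_0}{pN_T}\Big\},\qquad\mathcal W^{(k)}=\eta(w+\Delta_k),\qquad\mathcal W^{(0)}=\eta(w+\bar\Delta).$$
On $\mathcal G$, all points $w+\Delta_k$ lie in the cube $\mathcal Q=[-\Lambda/2,\Lambda/2]^p$. Hence $\|\mathcal W^{(0)}\|_F\le\eta\sqrt p\,\Lambda/2\le p^{3/2}h$, and the tuple belongs to $\mathbb A^{\rm ev}(h)$.

For $x\in\mathcal Q$, let $f_m^{(k)}(x)$ be the probability that source $k$ sends $m$ when its parameter is $\eta x$. Extend these functions periodically, and generate the messages $M=(M_1,\dots,M_K)$ from the extensions. On $\mathcal G$, this experiment agrees with the real one.

**Step 3: The posterior entropy.** Let $\mathbf X$ be the target design. Write the target responses as $y'+y''$, where
$$y'=\eta\mathbf Xw+\epsilon',\qquad y''=\eta\mathbf X\bar\Delta+\epsilon'',$$
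and the two noises are independent with variance $1/2$. We reveal both parts to the estimator.

Given $w$, the messages and $(\mathbf X,y')$ are mutually independent, so their Fisher informations add. The posterior given $O=(M,\mathbf X,y')$ thus has expected Fisher information trace at most
$$10+4KJ_0+2\eta^2N_Tp\le16KJ_0.$$
Stam's inequality says that a density on $\mathbb R^p$ with Fisher information trace $I$ has differential entropy at least $\frac p2\log(2\pi ep/I)$. With Jensen's inequality, it gives
$$\mathsf H(w\mid O)\ge\frac p2\log\frac{2\pi ep}{16KJ_0}.$$
Comparing the conditional law of $y''$ with pure noise shows that
$$I(w;y''\mid O)\le\eta^2N_T\,\mathbb E\|\bar\Delta\|_F^2\le\eta^2N_TpV/K\le J_0V\le p/200.$$
Gaussians maximize entropy for a given second moment. So every estimator $\hat w$ satisfies
$$\mathbb E\|\hat w-w\|^2\ge\frac{p^2e^{-1/100}}{16KJ_0}\ge\frac{p^2}{17KJ_0}.$$
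By (B.2), $\mathbb E\|\bar\Delta\|_F^2\le p^2/(200KJ_0)$. Therefore
$$\mathbb E\|\hat w-w-\bar\Delta\|^2\ge\Big(\frac1{34}-\frac1{200}\Big)\frac{p^2}{KJ_0}\ge\frac{p^2}{50KJ_0}. \tag{B.3}$$

**Step 4: Conclusion.** Take $\hat w$ to be the projection of $\hat{\mathcal W}/\eta$ onto $\mathcal Q$. On $\mathcal G$, this projection does not increase the error. The fourth moment of $\|\hat w-w-\bar\Delta\|$ is polynomial in $p$ and $C'$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most half of the right side of (B.3) when $C'$ is large. The worst-case risk is thus at least
$$\frac{\eta^2p^2}{100KJ_0}=\min\Big\{\frac{r^2d^2h^2}{400K\Theta^2J_0},\ \frac p{100N_T}\Big\}.$$
The first term is at least $c\,rdh^2/(KB^{3/2}L^3)$ in case (a), and at least $c\,dh^2/(KBL)$ in case (b). The larger of these is at least $c\mathsf R/L^3$. ∎

### B.3. Proof of Supporting Lemmas

**Proof of Lemma B.1.** After rescaling and splitting into positive and negative parts, we may assume $0\le f\le1$. It suffices to find $0\le g\le1$ such that
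$$S(g)\le6t\|f\|_1,\qquad\|\mu^{2t}*f-g\|_1\le\tfrac12\|f\|_1+e^{-\ell}.$$
If $\|f\|_1<e^{-\ell}$, take $g=0$. Otherwise, let $X$ have density $f/\|f\|_1\le e^\ell$.

*Step 1: A grid of entropies.* For $1\le\alpha,\beta\le t$, take independent standard Gaussian vectors and put
$$P_\alpha=u^\alpha\otimes\omega^\alpha,\qquad Q_\beta=\tilde\omega^\beta\otimes v^\beta.$$
All entropies $\mathsf H$ below are conditional on all the $u^\alpha$ and $v^\beta$, and averaged over them. The function
$$\phi(\alpha,\beta)=\mathsf H\Big(X+\sum_{i\le\alpha}P_i+\sum_{i\le\beta}Q_i\Big)$$
takes values in $[-\ell,0]$ and is nondecreasing in both arguments.

Fix $(\alpha,\beta)$. Let $s=t^{-1/2}$, and let $z$ be an independent standard normal scalar. Write
$$Y=X+\sum_{i<\alpha}P_i+\sum_{i<\beta}Q_i,\qquad P=P_\alpha,\qquad Q=Q_\beta,\qquad Z=sz\,u^\alpha\otimes v^\beta.$$
Conditional on the $u$'s and $v$'s, data processing gives $I(Q;Y+Z+P+Q)\le I(Q;Y+Z+Q)$. Equivalently,
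$$\mathsf H(Y+Z)+\mathsf H(Y+Z+P+Q)\le\mathsf H(Y+Z+P)+\mathsf H(Y+Z+Q).$$
Also $\mathsf H(Y+Z+P+Q)\ge\mathsf H(Y+P+Q)$. Hence
$$\begin{aligned}\mathsf H(Y+Z)-\mathsf H(Y)\le{}&[\mathsf H(Y+P+Z)-\mathsf H(Y+P)]\\&+[\mathsf H(Y+Q+Z)-\mathsf H(Y+Q)]\\&+[\mathsf H(Y+P)+\mathsf H(Y+Q)-\mathsf H(Y+P+Q)-\mathsf H(Y)].\end{aligned}\tag{B.4}$$

*Step 2: Each of $P$ and $Q$ absorbs $Z$.* Let $q$ and $q_1$ be the conditional densities of $Y$ and $Y+P$. Neither depends on $v^\beta$. Gaussian integration by parts gives
$$\partial_{u^\alpha\otimes v}\,q_1(y)=-\big\langle v,\ \mathbb E_\omega[\omega\,q(y-u^\alpha\otimes\omega)]\big\rangle.$$
Apply the second inequality of (B.1) to $z\mapsto q_1(y-sz\,u^\alpha\otimes v^\beta)$. Integrate over $y$ and average over $v^\beta$. Then apply the first inequality of (B.1) in $\omega$. This yields
$$\begin{aligned}\mathsf H(Y+P+Z)-\mathsf H(Y+P)&\le\frac{s^2}2\,\mathbb E\int\frac{\|\mathbb E_\omega[\omega\,q(y-u^\alpha\otimes\omega)]\|^2}{q_1(y)}\,dy\\&\le s^2[\mathsf H(Y+P)-\mathsf H(Y)].\end{aligned}$$
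Averaging over $u^\alpha$ instead gives the same bound with $Q$ in place of $P$.

*Step 3: Summing over the grid.* Sum (B.4) over the $t^2$ pairs $(\alpha,\beta)$. By Step 2, each of the first two brackets sums to at most $s^2t\ell=\ell$. The third telescopes to
$$\phi(t,0)+\phi(0,t)-\phi(t,t)-\phi(0,0)\le\ell.$$
We may therefore fix a pair for which
$$\mathsf H(Y+Z)-\mathsf H(Y)\le3\ell/t^2. \tag{B.5}$$

*Step 4: From one random line to all directions.* Put $\psi=\sqrt q$, with Fourier coefficients $\hat\psi(\xi)$ for $\xi\in(2\pi/\Lambda)\mathbb Z^p$. The left side of (B.5) is the mean relative entropy of $q(\cdot-Z)$ with respect to its average over $z$. Relative entropy dominates the squared $L^2$ distance between square-root densities, and a mean minimizes expected squared distance. Thus
$$\frac{3\ell}{t^2}\ge\mathbb E\|\psi(\cdot-Z)-\mathbb E_z\psi(\cdot-Z)\|_2^2=\mathbb E\sum_\xi|\hat\psi(\xi)|^2\big(1-e^{-s^2\langle\xi,u^\alpha\otimes v^\beta\rangle^2}\big).$$
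The function $\psi$ is independent of $(u^\alpha,v^\beta)$. The variable $\langle\xi,u^\alpha\otimes v^\beta\rangle$ has second moment $\|\xi\|^2$ and fourth moment at most $9\|\xi\|^4$. By the Paley–Zygmund inequality, the last factor has mean at least $c\min\{1,s^2\|\xi\|^2\}$.

Set $\psi_1=\gamma_s*\psi$. Parseval's identity now gives $\mathbb E\|\psi-\psi_1\|_2^2\le C\ell/t^2$. For large $C_0$,
$$\mathbb E\|q-\psi_1^2\|_1\le2\,\mathbb E\|\psi-\psi_1\|_2\le\tfrac12.$$
Parseval's identity also gives $\mathbb E_\theta\|\partial_\theta\psi_1\|_2^2\le s^{-2}$ and $\mathbb E_\theta\|\partial_\theta^2\psi_1\|_2^2\le3s^{-4}$. By the product rule,
$$S(\psi_1^2)\le(2+2\sqrt3)s^{-2}\le6t.$$
Finally, $\mathbb Eq=\mu^{\alpha+\beta-2}*f/\|f\|_1$ and $\psi_1^2\le1/\|f\|_1$. So
$$g=\|f\|_1\;\mu^{2t-\alpha-\beta+2}*\mathbb E\psi_1^2$$
has the required properties. ∎

**Proof of Lemma B.2.** The function $F$ is smooth and positive. Put $\zeta=\partial_\theta\log F$ and $\chi(x)=\frac12\log(1+x^2)$. The derivative $\partial_\theta[(\partial_\theta F)\chi(\zeta)]$ integrates to zero, and $\partial_\theta\zeta=\partial_\theta^2F/F-\zeta^2$. Hence
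$$\int F\frac{\zeta^4}{1+\zeta^2}=\int\partial_\theta^2F\,\Big(\chi(\zeta)+\frac{\zeta^2}{1+\zeta^2}\Big).$$
The left side is at least $\int F\zeta^2-\int F$.

A one-dimensional Gaussian of variance $1/p$, wrapped modulo $\Lambda\ge1$, has logarithmic derivative bounded by $Cp\Lambda$. Indeed, for $|x|\le\Lambda/2$, the $i$-th term of its defining series is at most $e^{-(i^2-|i|)/2}$ times the central term. This bound is preserved by convolution with $f\ge0$, so $|\zeta|\le Cp^2\Lambda$.

The right side is therefore at most $C\log(2p\Lambda)\|\partial_\theta^2F\|_1$. Averaging over $\theta$ completes the proof. ∎

**Proof of Lemma B.3.** (a) Take $\ell=B+2\kappa+1$. Starting from $f_{m,0}=f_m$, apply Lemma B.1 repeatedly to write
$$\mu^{2t}*f_{m,i}=g_{m,i}+f_{m,i+1}.$$
Induction gives $\|f_{m,i}\|_\infty\le2^i$ and $\|f_{m,i}\|_1\le2^{-i}\|f_m\|_1+2^{i+1}e^{-\ell}$. It follows that $\sum_m\|f_{m,i}\|_1\le2^{1-i}$ for $i\le\kappa$. Now
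$$F_m=\gamma_{1/\sqrt p}*\Big(\sum_{i<\kappa}\mu^{2t(\kappa-1-i)}*g_{m,i}+f_{m,\kappa}\Big).$$
Differentiating the Gaussian kernel twice shows that $S(\gamma_{1/\sqrt p}*f)\le2p^2\|f\|_1$. Consequently,
$$\sum_mS(F_m)\le24t+4p^22^{-\kappa}\le28t.$$
Apply Lemma B.2 and sum over $m$.

(b) At each point $x$, (B.1) gives
$$\sum_m\frac{\|\nabla F_m(x)\|^2}{F_m(x)}\le2\sum_m\operatorname{Ent}f_m(x+\omega)\le-2\sum_mF_m(x)\log F_m(x)\le2B.\qquad∎$$

## C. Theoretical Analysis of the Protocols

### C.1. Supporting Lemmas

Call an event *typical* if it fails with probability at most $e^{-C'L}$. The constant $C'$ can be made as large as needed by increasing the other constants. Define the norms
$$N_\rho(X)=\|X\|_F+\sqrt\rho\,\|X\|,\qquad\|X\|_{(2r)}=\|[X]_{2r}\|_F.$$

We use four standard facts. In the first two, $\Omega$ is a sign matrix with $m$ columns, and $X,V$ are fixed.

1. Typically, $\|X\Omega\|_F\le C\sqrt{m+L}\,\|X\|_F$ and $\|X\Omega\|\le C(\|X\|_F+\sqrt{m+L}\,\|X\|)$ (Rudelson and Vershynin, 2013). In particular, $N_\rho(X\Omega)\le C\sqrt{m+L}\,N_\rho(X)$ for $\rho\le m$.
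2. If $V$ has $k$ orthonormal columns and $m\ge C(k+L)$, then typically $\sigma_k(V^\top\Omega)\ge\sqrt m/2$ (Vershynin, 2018, Theorem 4.6.1).
3. Independent centered $d_1\times d_2$ random matrices satisfy (Tropp, 2016)
$$\mathbb E\Big\|\sum_iT_i\Big\|^2\lesssim_L\Big\|\sum_i\mathbb ET_iT_i^\top\Big\|+\Big\|\sum_i\mathbb ET_i^\top T_i\Big\|+\mathbb E\max_i\|T_i\|^2.$$
4. If $\operatorname{rank}W\le r$, then $\|[W+Z]_r-W\|_F\le2\|Z\|_{(2r)}$. This follows by expanding $\|W+Z-[W+Z]_r\|_F^2\le\|Z\|_F^2$.

**Lemma C.1** (Sketched approximation). *Let $\Omega_\rho$ have $m_1=\lceil C(\rho+L)\rceil$ columns and $\Psi_\rho$ have $\lceil C(m_1+L)\rceil$ columns. For fixed $E$, the matrix given by formula (2) typically satisfies*
$$N_\rho(E-E_\rho)\le CN_\rho(E-[E]_\rho).$$

**Lemma C.2** (Averaged probes). *Fix a slice. Suppose that each source has a matrix $X_k$ with $N_\rho(X_k)\le H/\sqrt\rho$ and estimates it by $n$ independent probes of width $m$. Assume $\rho\le m\le d$ and $b:=nm\rho\le p$. The average $Z$ of all $Kn$ estimation errors satisfies*
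$$\mathbb E\|Z\|_{(2r)}^2\lesssim_L\frac{d_3dH^2}{Kb}\Big(1+\frac rm+\frac p{Kb}\Big).$$

### C.2. Proof of Theorem 4.2 and Corollary 4.3

A level-$\rho$ probe requires $O(m\rho L^2)$ numbers. Each is a signed sum of rounded entries, so it can be sent exactly in $O(L)$ bits. Summing over probes, levels and stages gives $O(bL^5)\le B$ bits. Rounding contributes squared error at most $Dh^2/(KD)^4\le\mathsf R$, which we absorb into the bound.

Condition on the estimate $\hat{\mathcal W}$ entering a stage, and put
$$e_j=\|\hat W_j-W_j^{(0)}\|_F+\max_k\|\tilde W_j^{(k)}-W_j^{(k)}\|_F.$$
The residual $E=\tilde W_j^{(k)}-\hat W_j$ is a matrix of nuclear norm at most $h/d_3$ plus a matrix of Frobenius norm at most $e_j$. Truncating the first matrix bounds the Frobenius tail of $E$, and Weyl's inequality bounds $\sigma_{\rho+1}(E)$. Together they give
$$N_\rho(E-[E]_\rho)\le C\Big(\frac h{d_3\sqrt\rho}+e_j\Big).$$
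By Lemma C.1 and a union bound, typically all increments satisfy
$$N_\rho(E_\rho-E_{\rho/2})\le H_j/\sqrt\rho,\qquad H_j=C(h/d_3+\sqrt m\,e_j).$$
For $\rho=1$, this also uses $N_1(E)\le2(h/d_3+e_j)$.

Condition on such matrices $\Omega_\rho,\Psi_\rho$. Apply Lemma C.2 at each level, using $m\le r$ and $Kb\ge p$, and then apply Fact 4 to each slice. Let $a_i$ be the risk after stage $i$. For some $A=CL^C$, we obtain
$$a_{i+1}\le\frac{Ap}{Kb}\Big(\frac{h^2}{d_3m}+\varepsilon^2+a_i\Big)+C\bar\varepsilon^2+4\Gamma^2e^{-C'L}.$$
The last term covers the atypical event. The hypothesis on $KB$ makes $Ap/(Kb)\le1/2$. Since $a_0\le\Gamma^2$, the initial error is negligible after $CL$ stages. Finally, $ph^2/(Kbd_3m)\lesssim_L\mathsf R$. This proves the theorem.

For the corollary, exact sources have $\varepsilon=\bar\varepsilon=0$. Otherwise, use local least squares, projected onto the ball of radius $2\Gamma$. For $N_S\ge2D+2$, the inverse-Wishart mean bounds its risk by $CD/N_S$. Hence
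$$\mathbb E\varepsilon^2\le\frac{CKD}{N_S}\le\frac{Ch^2}{rd_3},\qquad\mathbb E\bar\varepsilon^2\le\frac{Ch^2}{Krd_3}.$$
Both contribute $O(\mathsf R)$ to the bound of Theorem 4.2, and Theorem 4.1 supplies the lower bound. The statement about $\mathbb A(h)$ follows from $\mathbb A^{\rm ev}(h)\subseteq\mathbb A(h)\subseteq\mathbb A^{\rm ev}(d_3h)$. ∎

### C.3. Proof of Proposition 4.4

(a) All sources use the same $\Omega_r,\Psi_r$. They round their entries to multiples of $h(3KD)^{-a'}$, and send $W_j^{(k)}\Omega_r$ and $\Psi_r^\top W_j^{(k)}$ for every slice. This takes $O_{a'}(pL^2)$ bits.

By alignment, the averaged messages are sketches of $W_j^{(0)}$ plus the averaged rounding error. Apply formula (2) with $\rho=r$, and project onto the ball of radius $\Gamma$. Lemma C.1 gives the claim for sufficiently large $a'$ and $C'$.

(b) Run Theorem 4.2 with half the bits, and broadcast $\hat{\mathcal W}$. With $e_j=\|\hat W_j-W_j^{(0)}\|_F$, we have
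$$\mathbb E\sum_je_j^2\lesssim_L\frac{rdh^2}{KB^{3/2}}.$$
For each slice, source $k$ writes $W_j^{(k)}-\hat W_j=A+R$, where $A$ is the Frobenius projection onto the nuclear-norm ball of radius $h/d_3$. The true shift lies in this ball, so $\|R\|_F\le e_j$.

The source replaces a nonzero $A$ by $\|A\|_*uv^\top$, choosing the singular pair $(u,v)$ with probability proportional to its singular value. This replacement is unbiased. It adds squared error at most $h^2/(Kd_3^2)$ per slice to the average over sources.

The source sends one probe of width $b$ of these rank-one matrices. This needs only the $2b+1$ numbers $\|A\|_*$, $\Phi^\top u$ and $\Phi'^\top v$. It also sends $b$ probes of width one of the remainders $R$. Rounding each number to $O(L)$ bits has a negligible effect. The target averages, adds $\hat{\mathcal W}$, and truncates.

Apply Lemma C.2 with $\rho=1$ to both parts, followed by Fact 4. Since $b\le r$ and $K\ge p$, the risk is
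$$\lesssim_L\frac{rdh^2}{Kb^2}+\frac p{Kb}\,\mathbb E\sum_je_j^2\lesssim_L\frac{rdh^2}{KB^2}.\qquad∎$$

### C.4. Proof of Supporting Lemmas

**Proof of Lemma C.1.** Drop the subscripts on $\Omega,\Psi$. Let $V$ contain the top $\rho$ right singular vectors of $E$, and put $T=E-[E]_\rho$. By Facts 1 and 2, typically
$$T':=E-E\Omega(V^\top\Omega)^+V^\top=T-T\Omega(V^\top\Omega)^+V^\top$$
and $N_\rho(T')\le CN_\rho(T)$.

Condition on $\Omega$, and let $Q$ be an orthonormal basis of the range of $E\Omega$. Typically $\Psi^\top Q$ has full column rank. In that case $E_\rho=Q(\Psi^\top Q)^+\Psi^\top E$, and
$$E-E_\rho=T'-Q(\Psi^\top Q)^+\Psi^\top T'.$$
Facts 1 and 2, applied to $\Psi$, finish the proof. ∎

**Proof of Lemma C.2.** For one probe of a matrix $X$, write
$$\chi=d_3\mathbf 1\{J=j\},\qquad U=\Phi\Phi^\top/m-I,\qquad U'=\Phi'\Phi'^\top/m-I.$$
The error is $F+T$, where $F=(\chi-1)X+\chi(UX+XU')$ and $T=\chi UXU'$. Both parts are centered. Expanding the signs gives, for fixed $Y$,
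$$\mathbb E\|UY\|_F^2\le\frac dm\|Y\|_F^2,\qquad\mathbb E[UYY^\top U]\preceq\frac2m\|Y\|_F^2\,I,$$
and likewise for $U'$. Since $\mathbb E\chi^2=d_3$,
$$\mathbb E\|F\|_F^2\le\frac{3d_3dH^2}{m\rho},\qquad\max\{\|\mathbb ETT^\top\|,\|\mathbb ET^\top T\|\}\le\frac{2d_3dH^2}{m^2\rho}.$$

By Fact 1, typically $\|\Phi\|\lesssim_L\sqrt d$ and $N_\rho(UY)\lesssim_L\sqrt{d/m}\,N_\rho(Y)$. Applying this on both sides gives $\|T\|\lesssim_Ld_3dH/(m\rho)$. The deterministic bound $\|T\|\le d_3d^2\|X\|$ handles the atypical event. Over all $Kn$ probes, therefore,
$$\mathbb E\max\|T/(Kn)\|^2\lesssim_L\Big(\frac{d_3dH}{Kb}\Big)^2.$$
Let $\bar F,\bar T$ be the averages of the two parts. Then $\|Z\|_{(2r)}\le\|\bar F\|_F+\sqrt{2r}\|\bar T\|$. Independence gives the first term of the claimed bound, and Fact 3 gives the other two. ∎
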